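\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}
\title{Optimal Last-Iterate Convergence of a\\ Riemannian Adaptive Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the individual iterates of modified RAMSGrad, an adaptive method for geodesically convex stochastic optimization on products of Hadamard manifolds. Sakai and Iiduka bounded the expected mean of its first $n$ objective values. We show that, if the momentum increases at a speed set by the curvature, the $n$th iterate itself has error $\mathcal{O}(\sqrt{\zeta/n})$, where $\zeta$ is the usual curvature factor. The bound holds for every $n$, in expectation and with high probability. It needs neither smoothness nor a known horizon, can be attained with a constant learning rate, and matches the recent lower bound in hyperbolic space. On hyperbolic balls and Euclidean convex sets, the original update is used unchanged. On arbitrary convex sets, we carry the momentum by the logarithmic map, which differs from parallel transport only when the projection is active. An example in the Poincar\'e disk shows that a momentum schedule which ignores the curvature can need exponentially many iterations.
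\end{abstract}

\section{Introduction}
Many learning problems have parameters that lie on a product of negatively curved manifolds. A standard example is the Poincar\'e embedding of Nickel and Kiela \cite{nickel}, which assigns a point of hyperbolic space to each symbol. Such problems are solved by stochastic first-order methods, and the point returned in practice is usually the last one computed.

The basic method is Riemannian stochastic gradient descent (RSGD), due to Bonnabel \cite{bonnabel}. For geodesically convex objectives, Zhang and Sra \cite{zhangsra} proved that a geodesic average of its iterates has error $\mathcal{O}(GD\sqrt{\zeta/n})$. Here, $G$ bounds the gradients, $D$ is the diameter of the domain, and $\zeta$ grows with $D$ and the curvature. Criscitiello \cite{criscitiello} and Wu et al.\ \cite{wu} recently showed that no deterministic first-order method has a better dimension-free rate in hyperbolic space. B\'ecigneul and Ganea \cite{becigneul} extended AMSGrad \cite{reddi} to product manifolds and bounded the regret of the resulting method, RAMSGrad. Sakai and Iiduka \cite{sakai} introduced modified RAMSGrad and bounded $\E[\frac1n\sum_{k\le n}f(x_k)-f(x_*)]$. Later analyses of Riemannian adaptive methods concern weighted averages of the iterates \cite{dodd} or averaged gradient norms on embedded submanifolds \cite{sakai2}.

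The main theorem of \cite{sakai} leaves two questions open. The first, which motivated that paper, is whether the output $x_n$ is a good solution; a bound on the mean of the objective values does not answer it. The second is whether the optimal rate can be reached with a large momentum or a constant learning rate. The bound of \cite{sakai} contains the mean of the momentum parameters as an additive error, and it also contains the mean of the learning rates divided by $\sqrt{\epsilon}$, where $\epsilon$ is the small stabilizing constant.

In Euclidean space, the last iterate is known to be a delicate matter. With the standard learning rates, it loses a logarithmic factor without momentum \cite{harvey} and with constant momentum \cite{li}. Without momentum, no horizon-free choice of learning rates attains the rate $1/\sqrt n$ at all times \cite{kornowski}. The loss disappears if the momentum increases to one or the gradients are sampled at running averages \cite{nesterov,cutkosky,tao,li}. The closest of these results to ours is that of Tao et al.\ \cite{tao} on a Euclidean adaptive heavy-ball method.

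We answer both questions by a last-iterate bound that holds in expectation and with high probability (Theorem \ref{thm:main}). It gives the optimal order $\sqrt{\zeta/n}$ at every iteration, with a constant learning rate (Corollary \ref{cor:CLR}) or a diminishing one (Corollary \ref{cor:DLR}). To our knowledge, this guarantee was not previously available for the iterates of any stochastic subgradient method on a curved Hadamard manifold. The momentum schedule is $\beta_{1n}=1-\mu/(n+2\mu)$, with $\mu$ proportional to $\zeta$. We also prove that $\mu$ cannot be of smaller order when the steps are no longer than the curvature radius (Proposition \ref{prop:lower}).

Section \ref{sec:pre} sets out the problem and the ideas behind the analysis. Section \ref{sec:alg} states the results and compares them with earlier ones. Section \ref{sec:ex} treats the example in the Poincar\'e disk, and Section \ref{sec:con} concludes. All proofs are in the appendices.

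\section{Mathematical Preliminaries}\label{sec:pre}
\subsection{Definitions, assumptions, and main problem}
A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its exponential maps $\exp_x$ have globally defined inverses $\log_x$. We write $d$ for the distance and $\Gamma_{x\to y}$ for parallel transport along the geodesic from $x$ to $y$. Base points are omitted from inner products and norms.

\begin{definition}[Geodesic convexity and subgradients]
A set is geodesically convex if it contains the geodesic between any two of its points. A function $f$ is geodesically convex if it is convex along every geodesic. The set $\partial f(x)$ consists of the vectors $g\in T_xM$ such that $f(y)\ge f(x)+\ip{g}{\log_x(y)}$ for all $y$.
\end{definition}

The nearest-point projection onto a closed geodesically convex set $X$ is denoted by $\Pi_X$. For $\kappa\le0$ and $c\ge0$, let
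\[
\zeta(\kappa,c):=\frac{\sqrt{|\kappa|}\,c}{\tanh(\sqrt{|\kappa|}\,c)},
\]
with the value $1$ if $\kappa c=0$. On a product $M=M_1\times\dots\times M_N$, superscripts denote the components of points and tangent vectors.

\begin{assumption}\label{asm:main}
Each $M_i$ is a Hadamard manifold with sectional curvature in $[\kappa_i,0]$, and the following hold.
\begin{description}
\item[(A1)] $X=X_1\times\dots\times X_N$, where each $X_i\subset M_i$ is nonempty, closed, geodesically convex, and of diameter at most $D>0$.
\item[(A2)] $f\colon M\to\real$ is geodesically convex. There is a filtration $(\F_n)_{n\ge0}$ such that the vector $g_n\in T_{x_n}M$ received at the $n$th iterate is $\F_n$-measurable and satisfies
\[
\E[g_n\mid\F_{n-1}]\in\partial f(x_n),\qquad \norm{g_n^i}\le G_i\quad(i=1,\dots,N)
\]
almost surely, for positive constants $G_i$.
\end{description}
\end{assumption}

The setting of \cite{sakai}, where $g_n=\grad f_{t_n}(x_n)$ is sampled from finitely many smooth geodesically convex functions, is a special case of (A2). We put
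\[
\zeta_i:=\zeta(\kappa_i,D),\qquad G:=\max_iG_i,\qquad G_\Sigma:=\sum_{i=1}^NG_i.
\]

\begin{problem}\label{pbl:main}
Under Assumption \ref{asm:main}, find a minimizer $x_*$ of $f$ over $X$.
\end{problem}

A minimizer exists, since $f$ is continuous and $X$ is compact. We fix one and write $\Delta_n:=f(x_n)-f(x_*)$.

\subsection{Background and motivation}
The Euclidean proofs in \cite{cutkosky,tao} apply the subgradient inequality at $x_n$ twice, once toward $x_*$ and once toward $x_{n-1}$. We do the same. Those proofs then use the fact that an extrapolated point, such as $x_n+n(x_n-x_{n-1})$, follows a recursion with small regret. This linear identity is not available on a curved manifold.

We instead prove two inequalities. One controls the progress toward $x_*$, up to a curvature error proportional to the kinetic energy. The other shows that the damping $1-\beta_{1n}$ dissipates this energy. With enough damping, the dissipation pays for both the curvature error and the fluctuations in the high-probability bound.

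Three further ideas come from earlier work. Damping that grows with $\zeta$ was used for smooth deterministic problems by Alimisis et al.\ \cite{alimisis} and by Kim and Yang \cite{kim}. Expressing the gradient through consecutive momenta and telescoping is due to Alacaoglu et al.\ \cite{alacaoglu}. Our treatment of an unexpectedly large gradient is a variant of Cutkosky's running-maximum argument \cite{cutkosky2}.

\section{Riemannian Adaptive Optimization Algorithm}\label{sec:alg}
\subsection{The algorithm and its convergence analysis}
Algorithm \ref{alg:main} is modified RAMSGrad with a stabilizer $\epsilon_n$ that may depend on $n$. All of its parameters are deterministic.

\begin{algorithm}[h]
\caption{Modified RAMSGrad for Problem \ref{pbl:main}\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE $x_1\in X$, $\alpha_n>0$, $\beta_{1n},\beta_2\in[0,1)$, $\epsilon_1>0$, $\epsilon_n\ge0$
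\STATE $\tau_0=0\in T_{x_1}M$, $v_0^i=\hat v_0^i=0$
\FOR{$n=1,2,\dots$}
\STATE receive $g_n\in T_{x_n}M$
\FOR{$i=1,\dots,N$}
\STATE $m_n^i=\beta_{1n}\tau_{n-1}^i+(1-\beta_{1n})g_n^i$
\STATE $v_n^i=\beta_2v_{n-1}^i+(1-\beta_2)\norm{g_n^i}^2$
\STATE $\hat v_n^i=\max\{\hat v_{n-1}^i,v_n^i\}+\epsilon_n$,\quad $\eta_n^i=\alpha_n/\sqrt{\hat v_n^i}$
\STATE $x_{n+1}^i=\Pi_{X_i}[\exp_{x_n^i}(-\eta_n^im_n^i)]$
\STATE compute $\tau_n^i$ by (T1) or (T2)
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each factor uses one of the following rules throughout the run.
\begin{description}
\item[(T1)] $\tau_n^i=\log_{x_{n+1}^i}(x_n^i)/\eta_n^i$. This rule is allowed for every $M_i$ and $X_i$. We set $\chi_i:=\zeta_i$.
\item[(T2)] $\tau_n^i=\Gamma_{x_n^i\to x_{n+1}^i}m_n^i$. This rule is allowed if $\kappa_i=0$ or $X_i$ is a closed geodesic ball. We set $\chi_i:=\zeta_i$ if $M_i$ has constant curvature $\kappa_i$, and $\chi_i:=\zeta_i^2$ otherwise.
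\end{description}
The two rules give the same vector at any step where the projection is inactive. With (T2) and $\epsilon_n\equiv\epsilon$, Algorithm \ref{alg:main} is exactly \cite[Algorithm 1]{sakai} with parallel transport. The products of hyperbolic balls used there for Poincar\'e embeddings are covered by (T2) with $\chi_i=\zeta_i$.

Let $\chi:=\max_i\chi_i$ and $B:=(1-\beta_2)^{-1/2}$. We impose the following conditions for all $n\ge1$.
\begin{description}
\item[(H1)] $\beta_{1n}=1-\mu\gamma_n\in[1/2,1)$, where $\mu\ge12\chi$ and $1/\gamma_{n+1}\le1/\gamma_n+1$.
\item[(H2)] $(\alpha_n)_{n\ge1}$ is nonincreasing, and $(s_n)_{n\ge0}$ is a nonincreasing deterministic sequence with
$s_n\ge\alpha_n\min\{B,\,G/\sqrt{\epsilon_1+\dots+\epsilon_n}\}$.
\item[(H3)] $4|\kappa_i|s_{n-1}^2\le1-\beta_{1n}$ for each factor that uses (T2).
\end{description}
The number $s_n$ bounds the length of the $n$th step in each factor. Define $A_0:=1$ and
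\[
A_n:=\prod_{k=1}^n\frac1{1-\gamma_k},\qquad a_n:=A_n-A_{n-1}=\gamma_nA_n,\qquad
\bar s_n:=\frac{s_0+\sum_{k=1}^na_ks_{k-1}}{A_n}.
\]
Thus, $\bar s_n$ is a weighted mean of $s_0,\dots,s_{n-1}$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm:main} and (H1)--(H3) hold, and define
\[
\mathcal{B}_n:=\frac{\Delta_1}{A_n}+\frac{\gamma_nD^2}{\alpha_n}\sum_{i=1}^N\sqrt{\hat v_n^i}+2\mu G_\Sigma\bar s_n .
\]
Then, for every $n\ge1$, Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:exp}
\E[f(x_n)-f(x_*)]\le\E[\mathcal{B}_n].
\end{equation}
Moreover, for every $n\ge1$ and $\theta\in(0,1)$, with probability at least $1-\theta$,
\begin{equation}\label{eq:hp}
\Delta_n\le\max_{1\le j\le n}\frac{A_j}{A_n}\Delta_j\le\mathcal{B}_n+8G_\Sigma\bar s_n\log\frac2\theta+G_\Sigma D\sqrt{2\gamma_n\log\frac2\theta}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:thm}.
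\end{proof}

In the corollaries, $\mu:=12\chi$ and $\hat G:=\sum_{i}\sqrt{G_i^2+\epsilon_1}$.

\begin{corollary}[Constant learning rate]\label{cor:CLR}
Let Assumption \ref{asm:main} hold.
\begin{enumerate}
\item[(i)] If $\epsilon_n=0$ for $n\ge2$, $\alpha_n\equiv\alpha\le D/(2\mu B)$, and $\beta_{1n}\equiv1-(\mu B\alpha/D)^2$, then, for all $n\ge1$,
\[
\E[\Delta_n]\le e^{-\mu B^2\alpha^2n/D^2}\Delta_1+3\mu B^2\hat G\alpha .
\]
\item[(ii)] If $\epsilon_n\equiv G^2/(2\mu B^2)$, $\alpha_n\equiv D/(4\mu B)$, and $\beta_{1n}=(n+\mu)/(n+2\mu)$, then, for all $n\ge1$,
\[
\E[\Delta_n]\le22\,BNGD\sqrt{\frac\chi n}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is given in Appendix \ref{app:cor}.
\end{proof}

\begin{corollary}[Diminishing learning rate]\label{cor:DLR}
Let Assumption \ref{asm:main} hold, let $\epsilon_n=0$ for $n\ge2$, and let
\[
\alpha_n=\frac{D}{2B\sqrt{\mu(n+2\mu)}},\qquad\beta_{1n}=\frac{n+\mu}{n+2\mu}.
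\]
Then, for every $n\ge1$,
\[
\E[\Delta_n]\le19\,B\hat GD\sqrt{\frac\chi n},
\]
and, for every $n\ge1$ and $\theta\in(0,1)$, with probability at least $1-\theta$,
\[
\Delta_n\le\frac{\hat GD}{\sqrt n}\left(20B\sqrt\chi+\frac{4\log(2/\theta)}{\sqrt\chi}\right).
\]
Furthermore, $\Delta_n=\mathcal{O}(\log\log n/\sqrt n)$ almost surely.
\end{corollary}
\begin{proof}
The proof is given in Appendix \ref{app:cor}.
\end{proof}

\subsection{Comparison with the existing results}
For nonincreasing sequences $\beta_{1n}$ and $\alpha_n(1-\beta_{1n})$, the bound stated in \cite[Theorem 3.1]{sakai} is
\begin{equation}\label{eq:old}
\E\Big[\frac1n\sum_{k=1}^n\Delta_k\Big]\le\frac1{1-\beta_{11}}\Big(\frac{NGD^2}{2n\alpha_n}+\frac{G^2\sum_i\zeta_i}{2\sqrt\epsilon\,n}\sum_{k=1}^n\alpha_k+\frac{NGD}{n}\sum_{k=1}^n\beta_{1k}\Big),
\end{equation}
where $G$ bounds the full gradient. Its proof uses $\hat v_n^i\le G^2$, whereas the recursion printed there gives $\hat v_n^i\ge n\epsilon$. We therefore read \eqref{eq:old} as a statement about a stabilizer that does not accumulate. The sequence $(\epsilon_n)$ lets us treat both versions, and Corollary \ref{cor:CLR}(ii) concerns the printed one.

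For equal curvatures and the best $\alpha_n\propto n^{-1/2}$, the right-hand side of \eqref{eq:old} is at least of order $(G/\sqrt\epsilon)^{1/2}NGD\sqrt{\zeta/n}$. Corollary \ref{cor:DLR} bounds every term $\E[\Delta_k]$, and hence also their mean, with no negative power of $\epsilon$. Its high-probability bound has the same order as its expectation bound for all $\theta\ge e^{-\chi}$. For a constant learning rate, \eqref{eq:old} does not tend to zero, while Corollary \ref{cor:CLR}(ii) does so at the rate $n^{-1/2}$.

The following result shows that these rates are optimal; see also \cite{wu}.

\begin{theorem}[{\cite[Theorem 1.1]{criscitiello}}]\label{thm:lb}
Let $r,G>0$ and $0<\varepsilon\le2^{-9}$, and let $T$ be $2^{-16}\zeta(-1,r)/\varepsilon^2$, rounded to an integer. Consider a deterministic first-order algorithm on the $2T$-dimensional hyperbolic space of curvature $-1$. There are a $G$-Lipschitz geodesically convex function, with a minimizer in a prescribed ball of radius $r$, and an exact subgradient oracle for which each of the first $T$ queries has error at least $2\varepsilon Gr$.
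\end{theorem}

Exact subgradients satisfy (A2), and Algorithm \ref{alg:main} is deterministic given the oracle. Take $N=1$, $\chi=\zeta_1$, a fixed $\beta_2$, and $\epsilon_1\le G^2$. Once $n$ exceeds a constant multiple of $\zeta_1$, Corollaries \ref{cor:CLR}(ii) and \ref{cor:DLR} match Theorem \ref{thm:lb} up to a constant factor. The rate that \cite{zhangsra} obtains for an average is thus attained by the points at which the gradients are sampled.

In the flat case, Tao et al.\ \cite{tao} obtain an expected last-iterate rate $\mathcal{O}(1/\sqrt n)$ with second-moment parameters that tend to one. Their momentum is the displacement $x_n-x_{n-1}$, of which (T1) is a rescaled Riemannian form. Our results allow curvature, any fixed $\beta_2$, and the gradient-averaging momentum (T2), and they also hold with high probability.

Theorem \ref{thm:main} has two limitations. Its bound does not tend to zero when $\beta_{1n}$ stays away from one, so it does not replace bounds on the mean value for such schedules. Also, for a curved factor whose constraint set is not a ball, we prove it for (T1) only.

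\section{An Example in the Poincar\'e Disk}\label{sec:ex}
The Euclidean schedules have $1-\beta_{1n}\approx\mu/n$ with an absolute constant $\mu$; for instance, $\mu=2$ in \cite{tao}. The following example shows why we let $\mu$ grow with the curvature factor.

Let $M$ be the hyperbolic plane of curvature $-1$, let $o\in M$, and let $R\ge6$. Take $X$ to be the closed ball of radius $2R$ about $o$, $f(x):=d(x,o)$, and $d(x_1,o)=R$. The first gradient is $g_1=\grad f(x_1)\pm e$ with a fair random sign, where $e$ is a unit vector orthogonal to $\grad f(x_1)$. All later $g_n$ are exact subgradients. Assumption \ref{asm:main} holds with $N=1$, $G=\sqrt2$, $D=4R$, and $4R\le\zeta_1\le5R$.

\begin{proposition}\label{prop:lower}
In this example, let $\beta_{1n}=(n+\mu)/(n+2\mu)$ with any $\mu\ge2$, and let (H2) hold with $s_0\le1$. Under either (T1) or (T2), and for either sign in $g_1$,
\[
f(x_n)-f(x_*)\ge\frac R2\qquad\text{whenever}\quad1\le n\le2\mu\big(e^{R/(8\mu)}-1\big).
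\]
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:lower}.
\end{proof}

The first gradient gives the iterates angular momentum about $o$, which only the damping can remove. For fixed $\mu$, reducing the error below half its initial value takes $e^{\Omega(\zeta_1)}$ iterations.

More generally, suppose that such a schedule satisfies $\E[\Delta_n]\le CGD\sqrt{\zeta_1/n}$ for all $n$. The right-hand side is below $R/2$ for $n>640C^2R$. Since $e^t-1\ge t^2/2$ for $t\ge0$, Proposition \ref{prop:lower} forces $R^2/(64\mu)\le640C^2R+1$. Hence $\mu=\Omega(\zeta_1)$, which is the order required in (H1).

\section{Conclusion}\label{sec:con}
We proved that every iterate of modified RAMSGrad attains the optimal rate for geodesically convex Lipschitz problems when the momentum increases at a speed adapted to the curvature. The analysis covers constant and diminishing learning rates, nonsmooth objectives, and high-probability bounds. An example in the hyperbolic plane showed that the dependence of the schedule on the curvature is necessary for steps of at most unit length. Whether parallel transport gives the same rate on every convex subset of a curved factor remains open.

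\appendix
\section{Lemmas}\label{app:lem}
In this appendix, we work in one factor and drop its index, except in $G_i$. Thus, $\zeta=\zeta_i$ and $\chi=\chi_i$. Put $\rho:=\sqrt{|\kappa|}$ and $\omega(t):=t\coth t-1$, so that $\zeta(\kappa,c)=1+\omega(\rho c)$. The function $\omega$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and
\[
0\le\omega(t)\le\min\{t,\ t^2/3,\ t\tanh(t/2)\},\qquad\max\{1,\rho D\}\le\zeta\le\chi .
\]
The last bound on $\omega$ follows from $\coth t-\tanh(t/2)=1/\sinh t$.

The first lemma collects standard facts; see \cite[Lemma 5]{zhangsra}, \cite[Lemma 5]{cb}, and \cite[Chapters II.1 and II.2]{bh}.

\begin{lemma}\label{lem:std}
Let $x,y,z$ be points of a Hadamard manifold with curvature at least $\kappa$.
\begin{enumerate}
\item[(a)] $d(x,y)^2\le d(y,z)^2-d(x,z)^2+2\ip{\log_xy}{\log_xz}\le\zeta(\kappa,d(x,z))\,d(x,y)^2$.
\item[(b)] The function $d(\cdot,z)$ is geodesically convex. At $x$, the function $\frac12d(\cdot,z)^2$ has gradient $-\log_xz$, and its Hessian has eigenvalues in $[1,\zeta(\kappa,d(x,z))]$.
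\item[(c)] $\Pi_X$ is nonexpansive. If $x'=\Pi_X(y)$ and $z\in X$, then $\ip{\log_{x'}y}{\log_{x'}z}\le0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:log}
Let $d(x,z)\le c$, $d(x',z)\le c$, and $p:=-\log_{x'}x$. There is a self-adjoint operator $H$ on $T_{x'}M$, with eigenvalues in $[1,1+\omega(\rho c)]$, such that
\[
\Gamma_{x\to x'}\log_xz-\log_{x'}z=Hp .
\]
\end{lemma}
\begin{proof}
Parametrize the geodesic from $x$ to $x'$ by $[0,1]$; its final velocity is $p$. Let $H$ be the mean of the Hessians of $\frac12d(\cdot,z)^2$ along it, each transported to $x'$. Integrating the covariant derivative of the gradient gives the identity. By Lemma \ref{lem:std}(b), the geodesic stays within distance $c$ of $z$, and the eigenvalue bounds follow.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $X$ and $\chi$ be as in (T2). Let $x,z\in X$, $x'=\Pi_X(y)$, $\nu:=\log_{x'}y$, and $p:=-\log_{x'}x$, and assume $\rho\norm p\le1$. Put $\phi:=-\ip\nu{\log_{x'}z}\ge0$ and $\psi:=\ip\nu p\ge0$. Then, the operator $H$ of Lemma \ref{lem:log} satisfies
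\[
\ip\nu{Hp}\le t\phi+\frac{3\chi}t\psi\qquad(0<t\le1).
\]
\end{lemma}
\begin{proof}
The claim is clear if $\nu=0$ or $p=0$, and also if $\kappa=0$, since then $H=I$. Otherwise, $X$ is a ball with center $o$ and radius $R\in(0,D/2]$, and $x'$ is on its boundary. By homogeneity, we may rescale $\nu$ to the unit vector $-\log_{x'}(o)/R$. For $w\in X$, Lemma \ref{lem:std}(a) and $d(w,o)\le R$ give
\[
-\ip\nu{\log_{x'}w}\ge d(x',w)^2/D .
\]
With $l:=\norm p$ and $h:=d(x',z)$, we obtain $h^2\le D\phi$ and $l^2\le D\psi$. Lemma \ref{lem:log} with $c=h+l$ yields
\begin{equation}\label{eq:ball}
\ip\nu{Hp}\le\psi+\omega(\rho h)l+\rho l^2\le(1+\zeta)\psi+\omega(\rho h)l .
\end{equation}
We claim that $\omega(\rho h)l\le2\sqrt{\chi\phi\psi}$. If $\chi=\zeta^2$, this follows from $\omega(\rho h)l\le\rho hl\le\rho D\sqrt{\phi\psi}$.

Suppose instead that the curvature is constant. For $w\in X\setminus\{x'\}$, let $\vartheta$ be the angle at $x'$ between $o$ and $w$. The hyperbolic law of cosines and $d(w,o)\le R$ give
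\[
\cos\vartheta\ge\coth(\rho R)\tanh(\rho\,d(x',w)/2)\ge\tanh(\rho\,d(x',w)/2).
\]
Hence, $\rho\phi\ge\rho h\tanh(\rho h/2)\ge\omega(\rho h)$ and, because $\rho l\le1$, $\psi\ge l\tanh(\rho l/2)\ge\rho l^2/4$. Together with $\omega(\rho h)\le\zeta$, these imply $\omega(\rho h)^2l^2\le\zeta\rho\phi l^2\le4\zeta\phi\psi$, as claimed.

Inserting $2\sqrt{\chi\phi\psi}\le t\phi+\chi\psi/t$ into \eqref{eq:ball} finishes the proof.
\end{proof}

The remaining lemmas concern Algorithm \ref{alg:main} and hold along almost every sample path. They use Assumption \ref{asm:main}, (H2), (H3), and $\beta_{1k}\in[1/2,1)$, but not the rest of (H1). Set $x_0:=x_1$, $\eta_0:=\eta_1$, $\hat g_0:=0$, and
\begin{gather*}
\delta_k:=1-\beta_{1k},\qquad\hat g_k:=\max_{j\le k}\norm{g_j},\qquad y_{k+1}:=\exp_{x_k}(-\eta_km_k),\\
p_k:=-\log_{x_k}x_{k-1},\qquad\sigma_k:=-p_k/\eta_{k-1},\qquad W_k:=\norm{p_{k+1}}^2/\eta_k,\\
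u_k:=\log_{x_k}x_*,\quad r_k:=\tfrac12\norm{u_k}^2,\quad P_k:=-\ip{m_k}{u_k},\quad Q_k:=-\ip{\tau_k}{u_{k+1}}.
\end{gather*}
In particular, $p_1=0$ and $W_0=Q_0=0$.

\begin{lemma}\label{lem:bound}
The sequence $(\eta_k)$ is nonincreasing, $\hat v_k\le G_i^2+\epsilon_1+\dots+\epsilon_k$, and
\[
\norm{p_{k+1}}\le\eta_k\norm{m_k}\le\eta_k\hat g_k\le s_k,\qquad\norm{\sigma_k}\le\hat g_{k-1}.
\]
\end{lemma}
\begin{proof}
The sequence $(\hat v_k)$ is nondecreasing, and its upper bound follows by induction from $v_k\le G_i^2$. Nonexpansiveness of $\Pi_X$ gives $\norm{p_{k+1}}\le\eta_k\norm{m_k}$. Thus, $\norm{\tau_k}\le\norm{m_k}$ under both rules, and $\norm{m_k}\le\hat g_k$ by induction. This also bounds $\sigma_k$. Finally, $\hat v_k\ge\max\{(1-\beta_2)\hat g_k^2,\ \epsilon_1+\dots+\epsilon_k\}$, so (H2) gives $\eta_k\hat g_k\le s_k$.
\end{proof}

We measure the effect of the projection by two quantities. With $\nu_{k+1}:=\log_{x_{k+1}}y_{k+1}$, let
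\[
(C_k,\Phi_k):=\begin{cases}
\big(\tfrac12(\eta_k\norm{m_k}^2-W_k),\ 0\big)&\text{under (T1)},\\[2pt]
\big(\ip{\nu_{k+1}}{p_{k+1}}/\eta_k,\ -\ip{\nu_{k+1}}{u_{k+1}}/\eta_k\big)&\text{under (T2)}.
\end{cases}
\]
Both are nonnegative by Lemmas \ref{lem:std}(c) and \ref{lem:bound}.

\begin{lemma}\label{lem:step}
Let $b_k:=\norm{\beta_{1k}\sigma_k+\delta_kg_k}+\delta_k\norm{\sigma_k}/12$. For all $k\ge1$,
\begin{align}
W_k+2C_k&\le\eta_kb_k^2,\label{eq:a}\\
P_k-Q_k&\le2\zeta W_k+\frac{\delta_k}2\Phi_k+\frac{6\chi}{\delta_k}C_k,\label{eq:b}\\
Q_k&\le\frac{\ip{p_{k+1}}{u_{k+1}}}{\eta_k}-\Phi_k+\zeta G_is_k.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
First, consider (T1). Here, $\tau_{k-1}=\sigma_k$, $W_k+2C_k=\eta_k\norm{m_k}^2$, and $\eta_kQ_k=\ip{p_{k+1}}{u_{k+1}}$. These give \eqref{eq:a} and \eqref{eq:c}. Apply the upper bound in Lemma \ref{lem:std}(a) to $(x_k,y_{k+1},x_*)$ and to $(x_{k+1},x_k,x_*)$. Since $d(x_{k+1},x_*)\le d(y_{k+1},x_*)$, we get
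\[
P_k\le\frac{r_k-r_{k+1}}{\eta_k}+\frac\zeta2\eta_k\norm{m_k}^2,\qquad Q_k\ge\frac{r_k-r_{k+1}}{\eta_k}-\frac\zeta2W_k .
\]
Therefore, $P_k-Q_k\le\zeta(W_k+C_k)$, which implies \eqref{eq:b}.

Next, consider (T2). Both $x_k$ and $x_{k+1}$ are within distance $\eta_k\norm{m_k}$ of $y_{k+1}$. Lemma \ref{lem:log} with $z=y_{k+1}$ gives a self-adjoint $J_{k+1}\succeq I$ such that
\begin{equation}\label{eq:J}
-\eta_k\tau_k=\nu_{k+1}+J_{k+1}p_{k+1},\qquad
\norm{J_{k+1}-I}\le\min\Big\{\rho\eta_kG_i,\frac{\delta_{k+1}}{12}\Big\}.
\end{equation}
The norm bound uses $\omega(t)\le\min\{t,t^2/3\}$, Lemma \ref{lem:bound}, and (H3). Put $\nu_1:=0$, $J_1:=I$, and $q:=\log_{x_k}x_{k+1}$. Parallel transport maps $m_k$ to $\tau_k$ and $q$ to $p_{k+1}$. Since $\ip{\nu_k}q\le0$,
\begin{align*}
W_k+C_k&\le-\ip{\tau_k}{p_{k+1}}=-\ip{m_k}q
=\frac{\beta_{1k}}{\eta_{k-1}}\ip{\nu_k}q-\ip{\beta_{1k}J_k\sigma_k+\delta_kg_k}q\\
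&\le b_k\norm q\le\tfrac12\eta_kb_k^2+\tfrac12W_k .
\end{align*}
This is \eqref{eq:a}. Lemma \ref{lem:log} with $z=x_*$ gives $\Gamma_{x_k\to x_{k+1}}u_k=u_{k+1}+Hp_{k+1}$ with $\norm H\le\zeta$. Hence,
\[
\eta_k(P_k-Q_k)=\ip{\nu_{k+1}+J_{k+1}p_{k+1}}{Hp_{k+1}}\le\ip{\nu_{k+1}}{Hp_{k+1}}+2\zeta\norm{p_{k+1}}^2 .
\]
By (H3), $\rho\norm{p_{k+1}}\le1$, so Lemma \ref{lem:ball} with $t=\delta_k/2$ proves \eqref{eq:b}. Finally, \eqref{eq:J} gives $Q_k=-\Phi_k+\ip{J_{k+1}p_{k+1}}{u_{k+1}}/\eta_k$. Replacing $J_{k+1}$ by $I$ changes this by at most $\rho G_is_kD\le\zeta G_is_k$, which proves \eqref{eq:c}.
\end{proof}

\begin{lemma}[Dissipation of kinetic energy]\label{lem:kin}
For all $k\ge1$,
\[
\ip{g_k}{p_k}\le\Big(\frac1{2\delta_k}-\frac38\Big)W_{k-1}-\frac{W_k+2C_k}{2\delta_k}+\frac32\delta_kG_is_{k-1}+s_{k-1}(\hat g_k-\hat g_{k-1}).
\]
\end{lemma}
\begin{proof}
Write $\sigma,g,\delta$ for $\sigma_k,g_k,\delta_k$. From $\norm{g-\sigma}^2\le2\norm g^2+2\norm\sigma^2$ and $\delta\le1/2$, we have
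\[
\norm{\sigma+\delta(g-\sigma)}^2\le(1-\delta)\norm\sigma^2+2\delta\ip\sigma g+2\delta^2\norm g^2 .
\]
The other terms of $b_k^2$ add up to at most
\[
\frac\delta6\norm\sigma(\norm\sigma+\delta\norm g)+\frac{\delta^2}{144}\norm\sigma^2
\le\Big(\frac\delta6+\frac{\delta^2}{72}\Big)\norm\sigma^2+\delta^2\norm g^2
\le\frac\delta4\norm\sigma^2+\delta^2\norm g^2 .
\]
Thus, $b_k^2\le(1-\frac34\delta)\norm\sigma^2+2\delta\ip\sigma g+3\delta^2\norm g^2$.

Let $\bar\eta:=\min\{\eta_{k-1},s_{k-1}/\hat g_k\}$, where $s_{k-1}/0=\infty$. By Lemma \ref{lem:bound}, $\eta_k\le\bar\eta\le\eta_{k-1}$. In particular, \eqref{eq:a} gives $W_k+2C_k\le\bar\eta b_k^2$. We also have $\bar\eta\norm\sigma^2\le W_{k-1}$ and $\bar\eta\norm g^2\le G_is_{k-1}$. Therefore,
\[
-\bar\eta\ip\sigma g\le\Big(\frac1{2\delta}-\frac38\Big)W_{k-1}-\frac{W_k+2C_k}{2\delta}+\frac32\delta G_is_{k-1}.
\]
It remains to pass from $-\bar\eta\ip\sigma g$ to $\ip{g_k}{p_k}=-\eta_{k-1}\ip\sigma g$. Using $\eta_{k-1}\hat g_{k-1}\le s_{k-1}$ twice, we bound the difference by
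\begin{align*}
(\eta_{k-1}-\bar\eta)\hat g_k\hat g_{k-1}&=\max\{\eta_{k-1}\hat g_k-s_{k-1},0\}\,\hat g_{k-1}\\
&\le\eta_{k-1}(\hat g_k-\hat g_{k-1})\hat g_{k-1}\le s_{k-1}(\hat g_k-\hat g_{k-1}).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
Let $S_n:=A_n\bar s_n$. Since $(s_k)$ is nonincreasing and $A_k=1+a_1+\dots+a_k$,
\begin{equation}\label{eq:S}
A_ks_k\le S_n\quad(0\le k\le n),\qquad\sum_{k=1}^na_ks_{k-1}\le S_n .
\end{equation}
Condition (H1) gives $\delta_k=\mu\gamma_k$ and
\begin{equation}\label{eq:w}
a_{k+1}=\frac{A_k}{1/\gamma_{k+1}-1}\ge a_k,\qquad
\frac1{\delta_{k+1}}-\frac1{\delta_k}\le\frac1\mu,\qquad
\frac{A_{k-1}}{\delta_k}=A_k\Big(\frac1{\delta_k}-\frac1\mu\Big).
\end{equation}

\emph{Step 1: a pathwise bound for one factor.} In the notation of Appendix \ref{app:lem}, we prove that
\begin{equation}\label{eq:path}
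\sum_{k=1}^n\ip{g_k}{A_{k-1}p_k-a_ku_k}\le\frac{a_nD^2}{\eta_n}+\frac74\mu G_iS_n-\frac18\sum_{k=1}^{n-1}A_kW_k .
\end{equation}
The definition of $m_k$ gives $-\delta_k\ip{g_k}{u_k}=P_k-\beta_{1k}Q_{k-1}$. Multiplying by $A_k/\mu$ and summing, we obtain
\[
-\sum_{k=1}^na_k\ip{g_k}{u_k}=\sum_{k=1}^n\frac{A_k}\mu(P_k-Q_k)+\sum_{k=1}^nc_kQ_k,
\]
where $c_n:=A_n/\mu$ and, for $k<n$,
\[
c_k:=\frac{A_k-\beta_{1,k+1}A_{k+1}}\mu=\Big(1-\frac1\mu\Big)a_{k+1}.
\]
Now apply \eqref{eq:b} and \eqref{eq:c}. The coefficient of $\Phi_k$ is $a_k/2-c_k\le0$, so these terms can be dropped. By \eqref{eq:S}, $\sum_{k\le n}c_ks_k\le2S_n$.

Lemma \ref{lem:std}(a) gives $\ip{p_{k+1}}{u_{k+1}}\le r_k-r_{k+1}$. The ratio $c_k/\eta_k$ is nondecreasing for $k<n$, and $0\le r_k\le D^2/2$. Summation by parts therefore yields
\[
\sum_{k=1}^{n-1}\frac{c_k}{\eta_k}\ip{p_{k+1}}{u_{k+1}}\le\frac{a_nD^2}{2\eta_n}.
\]
For $k=n$, Young's inequality and $A_n/a_n=\mu/\delta_n$ give
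\[
\frac{c_n}{\eta_n}\ip{p_{n+1}}{u_{n+1}}\le\frac{A_nD}\mu\sqrt{\frac{W_n}{\eta_n}}\le\frac{a_nD^2}{2\eta_n}+\frac{A_nW_n}{2\mu\delta_n}.
\]
Altogether,
\begin{equation}\label{eq:pos}
-\sum_{k=1}^na_k\ip{g_k}{u_k}\le\frac{a_nD^2}{\eta_n}+2\zeta G_iS_n+\frac{A_nW_n}{2\mu\delta_n}+\sum_{k=1}^n\frac{A_k}\mu\Big(2\zeta W_k+\frac{6\chi}{\delta_k}C_k\Big).
\end{equation}

Next, multiply Lemma \ref{lem:kin} by $A_{k-1}$ and sum. Using $A_{k-1}\delta_k\le\mu a_k$ and \eqref{eq:S}, we get
\begin{equation}\label{eq:kin}
\begin{split}
\sum_{k=1}^nA_{k-1}\ip{g_k}{p_k}\le{}&\sum_{k=1}^{n-1}A_k\Big(\frac1{2\delta_{k+1}}-\frac38\Big)W_k-\sum_{k=1}^n\frac{A_{k-1}}{2\delta_k}(W_k+2C_k)\\
&+\Big(\frac32\mu+1\Big)G_iS_n .
\end{split}
\end{equation}
Add \eqref{eq:pos} and \eqref{eq:kin}, and use \eqref{eq:w}, $\delta_k\le1/2$, and $\mu\ge12\chi\ge12\zeta\ge12$.
\begin{itemize}
\item For $k<n$, the coefficient of $A_kW_k$ is at most $(1+2\zeta)/\mu-3/8\le-1/8$.
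\item The coefficient of $A_nW_n$ is $-\frac{1-1/\mu}{2\delta_n}+\frac1{2\mu}+\frac{2\zeta}\mu\le-\frac{11}{12}+\frac1{24}+\frac16<0$.
\item The coefficient of $A_kC_k/\delta_k$ is $6\chi/\mu-1+\gamma_k\le\frac12-1+\frac1{24}<0$.
\item The coefficient of $G_iS_n$ is $\frac32\mu+1+2\zeta\le\frac74\mu$.
\end{itemize}
This proves \eqref{eq:path}.

\emph{Step 2: the expectation bound.} Restore the factor indices and define
\[
U_k:=A_{k-1}\sum_{i=1}^N\ip{g_k^i}{p_k^i},\qquad V_k:=-a_k\sum_{i=1}^N\ip{g_k^i}{u_k^i}.
\]
Let $\bar U_k$ and $\bar V_k$ be their conditional expectations given $\F_{k-1}$. The vectors $p_k$ and $u_k$ are $\F_{k-1}$-measurable. Hence, (A2) and the subgradient inequality toward $x_{k-1}$ and toward $x_*$ give
\[
A_k\Delta_k-A_{k-1}\Delta_{k-1}=A_{k-1}(\Delta_k-\Delta_{k-1})+a_k\Delta_k\le\bar U_k+\bar V_k,
\]
where $\Delta_0=\Delta_1$. Thus, for every $j\ge1$,
\begin{equation}\label{eq:tel}
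A_j\Delta_j\le\Delta_1+\sum_{k=1}^j(\bar U_k+\bar V_k).
\end{equation}
Take expectations with $j=n$, apply \eqref{eq:path} to each factor, and divide by $A_n$. This proves \eqref{eq:exp}.

\emph{Step 3: the high-probability bound.} Fix $n$, and put $L:=\log(2/\theta)$ and $\lambda:=1/(8G_\Sigma S_n)$. For $k\le n$, Lemma \ref{lem:bound} and \eqref{eq:S} give $\lambda|U_k|\le1/8$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$,
\[
\E\big[e^{-\lambda U_k-\lambda^2U_k^2}\mid\F_{k-1}\big]\le1-\lambda\bar U_k\le e^{-\lambda\bar U_k}.
\]
Therefore, $\exp\sum_{k\le j}\{\lambda(\bar U_k-U_k)-\lambda^2U_k^2\}$, $0\le j\le n$, is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\theta/2$,
\begin{equation}\label{eq:U}
\sum_{k=1}^j(\bar U_k-U_k)\le\lambda\sum_{k=1}^jU_k^2+8G_\Sigma S_nL\qquad\text{for all }j\le n .
\end{equation}
The Cauchy--Schwarz inequality gives $U_k^2\le A_{k-1}^2G_\Sigma\sum_i\hat g_k^i\norm{p_k^i}^2$, and Lemma \ref{lem:bound} gives
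\[
\hat g_k^i\norm{p_k^i}^2\le s_{k-1}W_{k-1}^i+s_{k-1}^2(\hat g_k^i-\hat g_{k-1}^i).
\]
With \eqref{eq:S}, it follows that
\begin{equation}\label{eq:var}
\lambda\sum_{k=1}^jU_k^2\le\frac18\sum_{i=1}^N\sum_{k=1}^{j-1}A_kW_k^i+\frac18G_\Sigma S_n .
\end{equation}
Moreover, $|V_k|\le a_kG_\Sigma D$ and $\sum_{k\le n}a_k^2\le a_nA_n=\gamma_nA_n^2$. We apply the maximal Azuma--Hoeffding inequality for increments in predictable intervals of length $2a_kG_\Sigma D$. With probability at least $1-\theta/2$,
\begin{equation}\label{eq:V}
\sum_{k=1}^j(\bar V_k-V_k)\le A_nG_\Sigma D\sqrt{2\gamma_nL}\qquad\text{for all }j\le n .
\end{equation}
Insert \eqref{eq:U}--\eqref{eq:V} into \eqref{eq:tel}, and apply \eqref{eq:path} with $j$ in place of $n$. The terms $A_kW_k^i$ cancel. Since $a_j/\eta_j^i\le a_n/\eta_n^i$, $S_j\le S_n$, and $\frac74\mu+\frac18\le2\mu$, division by $A_n$ gives \eqref{eq:hp}.
\end{proof}

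\section{Proofs of Corollaries \ref{cor:CLR} and \ref{cor:DLR}}\label{app:cor}
We use $|\kappa_i|D^2\le\mu^2/144$ and $\Delta_1\le G_\Sigma D$; the latter follows from (A2).

Corollaries \ref{cor:CLR}(ii) and \ref{cor:DLR} share the following computation. For $n\ge0$, let
\begin{equation}\label{eq:sched}
\gamma_n:=\frac1{n+2\mu},\qquad s_n:=\frac D2\sqrt{\frac{\gamma_n}\mu}.
\end{equation}
Then (H1) holds, with $a_n=1/(2\mu)$ and $1/A_n=2\mu\gamma_n\le\sqrt{2\mu\gamma_n}$. Condition (H3) holds because $4|\kappa_i|s_{n-1}^2\le\mu\gamma_{n-1}/144\le\mu\gamma_n$. Comparison with an integral gives
\[
2\mu\sqrt{\gamma_0}+\sum_{k=0}^{n-1}\sqrt{\gamma_k}\le\sqrt{2\mu}+\frac1{\sqrt{2\mu}}+2\sqrt{n+2\mu}-2\sqrt{2\mu}\le\frac2{\sqrt{\gamma_n}}.
\]
Hence, $\bar s_n=\gamma_n(2\mu s_0+\sum_{k=0}^{n-1}s_k)\le2s_n$. Whenever (H2) holds for this $(s_n)$, Theorem \ref{thm:main} thus applies with
\begin{equation}\label{eq:Bn}
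\mathcal{B}_n\le(2+\sqrt2)G_\Sigma D\sqrt{\mu\gamma_n}+\frac{\gamma_nD^2}{\alpha_n}\sum_{i=1}^N\sqrt{\hat v_n^i}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:CLR}]
For (i), take instead $\gamma_n\equiv\gamma:=\mu B^2\alpha^2/D^2$ and $s_n\equiv B\alpha$. Conditions (H1)--(H3) hold, since $\mu\gamma\le1/4$ and $4|\kappa_i|\le\mu^2/D^2$. We have $1/A_n\le e^{-\gamma n}$, $\bar s_n=B\alpha$, and $\sum_i\sqrt{\hat v_n^i}\le\hat G$. The claim follows from \eqref{eq:exp} and $B\ge1$.

For (ii), the sequence \eqref{eq:sched} satisfies (H2), because
\[
\alpha_n\min\Big\{B,\frac G{\sqrt{n\epsilon_1}}\Big\}=\frac D{4\mu}\sqrt{\frac{2\mu}{\max\{2\mu,n\}}}\le\frac D{4\mu}\sqrt{4\mu\gamma_n}=s_n .
\]
Lemma \ref{lem:bound} gives $\hat v_n^i\le G^2/(2\mu\gamma_n)$. The last term of \eqref{eq:Bn} is therefore at most $2\sqrt2\,BNGD\sqrt{\mu\gamma_n}$. The claim follows from $\mu\gamma_n\le12\chi/n$ and $(2+3\sqrt2)\sqrt{12}<22$.
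\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:DLR}]
Here, \eqref{eq:sched} gives $s_n=B\alpha_n$, so (H2) holds. By \eqref{eq:Bn} and Lemma \ref{lem:bound},
\[
\mathcal{B}_n\le(2+\sqrt2+2B)\hat GD\sqrt{\mu\gamma_n}\le19B\hat GD\sqrt{\chi/n}.
\]
This proves the expectation bound. With $L=\log(2/\theta)$, the high-probability bound follows from \eqref{eq:hp},
\[
8\bar s_n\le\frac{3D}{\sqrt{\chi n}},\qquad\text{and}\qquad\sqrt{2L}\le\frac{\sqrt\chi}2+\frac L{\sqrt\chi}.
\]
Finally, apply \eqref{eq:hp} with $n=2^l$ and $\theta=l^{-2}$ for $l\ge2$. Since $A_j/A_n\ge1/2$ for $n/2\le j\le n$, the Borel--Cantelli lemma gives the almost sure rate.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
For $n$ in the stated range,
\[
\Lambda_n:=\sum_{k=1}^n\delta_k\le\mu\log\Big(1+\frac n{2\mu}\Big)\le\frac R8 .
\]
We first run the algorithm with (T1), for which (H3) is void, and show that the projection is inactive. We have $p_1=0$, the vectors $g_k$ are subgradients for $k\ge2$, and $1/(2\delta_{k+1})-1/(2\delta_k)=1/(2\mu)<3/8$. Summing Lemma \ref{lem:kin} without weights and using $s_0\le1$ gives
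\[
f(x_n)-R\le\sum_{k=1}^n\ip{g_k}{p_k}\le\sqrt2\Big(\frac32\Lambda_n+1\Big).
\]
Since $R\ge6$, it follows that $d(y_{n+1},o)\le f(x_n)+1\le2R$. Hence, $x_{n+1}=y_{n+1}$ throughout the range. By induction, (T1) and (T2) produce the same iterates and momenta there.

Let $K$ be the Killing field that generates the rotations about $o$. It satisfies $\norm{K(x)}=\sinh f(x)$ and is orthogonal to every subgradient of $f$. The inner product of a Killing field with the velocity of a geodesic is constant along that geodesic. Thus, $\ip{\tau_k}{K(x_{k+1})}=\ip{m_k}{K(x_k)}$ at each step in the range, and
\[
|\ip{m_n}{K(x_n)}|=\delta_1\sinh(R)\prod_{k=2}^n(1-\delta_k)\ge\frac25e^{-R/4}\sinh R .
\]
Here, we used $\delta_1\ge2/5$ and $1-\delta\ge e^{-2\delta}$ for $0\le\delta\le1/2$. Since $\norm{m_n}\le\sqrt2$,
\[
e^{f(x_n)}\ge2\sinh f(x_n)\ge\frac{\sqrt2}5e^{-R/4}(e^R-e^{-R})\ge\frac14e^{3R/4}.
\]
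Therefore, $f(x_n)\ge3R/4-\log4\ge R/2$, while $f(x_*)=0$.
\end{proof}

\end{document}
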